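# A Short Efficiency Proof for Consistent SRIVC Estimates of Continuous-time Output Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the efficiency theorem of Pan, Welsh, González and Rojas for the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC). The setting is theirs: a stable system of known order, white Gaussian output noise, and an independent, stationary and second-order ergodic input whose intersample behaviour is reproduced by the algorithm. If the estimator is consistent and the information matrix is non-singular, the normalised estimation error has a Gaussian limit whose covariance is the asymptotic Cramér-Rao lower bound. The proof consists of an exact linear equation for the error and one elementary bound on stable filters. It uses no auxiliary estimator, Taylor expansion or central limit theorem. For zero- and first-order hold inputs, non-singularity is also proved when sampling does not merge distinct poles.

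## 1 Introduction

Continuous-time (CT) models are usually fitted to sampled records, and the SRIVC method of Young and Jakeman [9] is a standard tool for doing so. Each iteration filters the data with the current model and solves a set of linear equations. Since the filters act on interpolated signals, the accuracy of the method depends on what is assumed between the samples.

Pan et al. took this into account in their analyses of consistency [5] and efficiency [6]. The main theorem of [6] gives the limiting distribution of a consistent SRIVC estimator under white Gaussian output noise. Its proof passes to an auxiliary "theoretical" estimator, with the help of a uniqueness argument from [5]. It then expands the product of an inverse matrix and a filtered noise sum in a Taylor series, removes three derivative terms by ergodic arguments, and applies a central limit theorem.

A second route uses the link between refined instrumental variables and prediction error minimisation, discussed by Young [8] and, in discrete time, by Vau and Bourlès [7]. The converging points of the discrete- and continuous-time algorithms are related in [1]. This route hands the problem to the general asymptotic theory of nonlinear least squares [2], [4, Ch. 9]. The work then lies in the locally uniform convergence of the Hessian and in a central limit theorem for the gradient.

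The proof given here needs neither. The difference of two rational models factors exactly through the difference of their parameters, so the estimation error solves a linear equation with no remainder. A single inequality allows the estimated filters in that equation to be replaced by the true ones. What is left is a linear regression with Gaussian noise.

The ingredients have precedents. The equation satisfied by the converging point appears in [6, Appendix]; see also [5, Remark 5]. The factorisation is of a kind long used for output error algorithms [3], and the regressor it produces is the noise-free part of the theoretical regressor of [6]. Dominating a family of impulse responses by one envelope is the idea behind Ljung's uniformly stable families of filters [4, Ch. 2]. The contribution is to combine these into a complete short argument, and each is derived below. The only general convergence theorems used are those of Lévy and Slutsky.

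Section 2 fixes the notation. Section 3 derives the lower bound and the asymptotic distribution, Section 4 works out an example, and Section 5 concludes. The Appendix proves the inequality and a criterion for non-singularity.

## 2 Preliminaries

### 2.1 System and Model Definitions

Let $p=d/dt$ and $t_k=kT$. The model is $G_\theta=B/A$, where

$$A(p)=a_1p^n+\dots+a_np+1,\qquad B(p)=b_0p^m+\dots+b_m,$$

and $\theta=[a_1\ \dots\ a_n\ \ b_0\ \dots\ b_m]^\top$. The system is $G^*=B^*/A^*$, with degrees $m^*$ and $n^*$ and parameter vector $\theta^*$. It is driven by a CT input $\mathring u$ with samples $u(t_k)$, and the measurements are

$$y(t_k)=G^*\mathring u(t_k)+e(t_k),\qquad e(t_k)\ \text{i.i.d. }\mathcal N(0,\lambda),\quad\lambda>0. \tag{1}$$

Throughout, $Fv(t_k)$ is the steady-state output at time $t_k$ of the single CT filter $F(p)$ driven by the CT signal $v$. Zero- and first-order holds are abbreviated ZOH and FOH.

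### 2.2 The SRIVC Estimator

Let $\tilde y$ be the ZOH or FOH interpolation of the measured output, and define the row of filters

$$Z_\theta=\frac1A\begin{bmatrix}-p^nG_\theta&\dots&-pG_\theta&p^m&\dots&1\end{bmatrix}.$$

When the algorithm uses the true intersample behaviour of the input, its instrument, filtered output and regressor are

$$\hat\varphi_f^\top(t_k,\theta)=Z_\theta\mathring u(t_k),\qquad y_f(t_k,\theta)=\tfrac1A\tilde y(t_k),$$

$$\varphi_f^\top(t_k,\theta)=\begin{bmatrix}-\tfrac{p^n}{A}\tilde y(t_k)&\dots&-\tfrac pA\tilde y(t_k)&\tfrac{p^m}{A}\mathring u(t_k)&\dots&\tfrac1A\mathring u(t_k)\end{bmatrix}.$$

Given $N$ samples and the iterate $\theta_j^N$, the next iterate solves

$$\sum_{k=1}^N\hat\varphi_f(t_k,\theta_j^N)\Big(y_f(t_k,\theta_j^N)-\varphi_f^\top(t_k,\theta_j^N)\,\theta_{j+1}^N\Big)=0. \tag{2}$$

The SRIVC estimate is the converging point $\bar\theta^N=\lim_{j\to\infty}\theta_j^N$. It is *consistent* if it exists with probability tending to one and converges to $\theta^*$ in probability.

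### 2.3 Cramér-Rao Lower Bound

The asymptotic Cramér-Rao lower bound $P_{CR}$ is the inverse of the limiting Fisher information per sample. We call an estimator $\theta^N$ *asymptotically efficient* if $\sqrt N(\theta^N-\theta^*)$ converges in distribution to $\mathcal N(0,P_{CR})$. This is the property established in [6].

### 2.4 Filter Notation

Suppose that $G^*$ is proper and stable and that $(n,m)=(n^*,m^*)$. Fix a circle $\Gamma$ in the open left half-plane that encloses the zeros of $A^*$. Fix also an open ball $\Theta$ about $\theta^*$ on which $a_1\ne0$ and the zeros of $A$ stay inside $\Gamma$.

Let $\mathcal F$ be the space of real proper rational functions with all poles inside $\Gamma$, normed by $\|F\|_\Gamma=\max_{z\in\Gamma}|F(z)|$. For a row of such filters, $\|F\|_\Gamma$ is the sum of the norms of its entries. Matrices carry the Frobenius norm. Put

$$X_N(F)=\frac1{\sqrt N}\begin{bmatrix}F\mathring u(t_1)\\ \vdots\\ F\mathring u(t_N)\end{bmatrix},\qquad \mathbf e=\begin{bmatrix}e(t_1)\\ \vdots\\ e(t_N)\end{bmatrix}.$$

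Besides $Z_\theta$, we use the row

$$V_\theta=\frac1A\begin{bmatrix}-p^nG^*&\dots&-pG^*&p^m&\dots&1\end{bmatrix}.$$

It satisfies $V_{\theta^*}=Z_{\theta^*}$ and

$$V_\theta\,(\theta-\theta^*)=\frac{-(A-A^*)G^*+(B-B^*)}{A}=G_\theta-G^*.$$

By (1), the vector of output errors $y(t_k)-G_\theta\mathring u(t_k)$, $k=1,\dots,N$, is therefore exactly

$$\boldsymbol\varepsilon(\theta)=\mathbf e-X_N(V_\theta)\,\sqrt N(\theta-\theta^*). \tag{3}$$

For $\theta\in\Theta$, the entries of $Z_\theta$ and $V_\theta$ and the filters $p^i/A$, $0\le i\le n$, lie in $\mathcal F$. Their values are jointly continuous on $\Theta\times\Gamma$, and $\Gamma$ is compact. Hence they are continuous in $\theta$ for the norm $\|\cdot\|_\Gamma$.

## 3 Theoretical Results

We work under the six assumptions of [6].

**Assumption 1.** $G^*$ is proper and asymptotically stable, and $A^*$ and $B^*$ are coprime.

**Assumption 2.** The input is stationary, and the input and noise processes are independent.

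**Assumption 3.** The sampled input is persistently exciting of order $2n+1$, that is, the matrix $[\mathbb E\{u(t_i)u(t_l)\}]_{i,l=0}^{2n}$ is positive definite.

**Assumption 4.** Every iterate defines a proper, stable model with coprime polynomials.

**Assumption 5.** $n=n^*$ and $m=m^*$.

**Assumption 6.** The intersample behaviour of $\mathring u$ is known, and it is used in both the regressor and the instrument, as in Section 2.2 and [6, Remark 4].

Define

$$\psi^\top(t_k)=Z_{\theta^*}\mathring u(t_k)=\begin{bmatrix}-\frac{p^nB^*}{A^{*2}}&\dots&-\frac{pB^*}{A^{*2}}&\frac{p^m}{A^*}&\dots&\frac1{A^*}\end{bmatrix}\mathring u(t_k),$$

$$R=\mathbb E\{\psi(t_k)\psi^\top(t_k)\},\qquad \Psi=X_N(Z_{\theta^*}).$$

The vector $\psi$ is the one denoted by $\tilde\varphi_f(t_k,\theta^*)$ in [6, Theorem 2].

As in [6], stationarity is understood to include finite power and the agreement of time averages with ensemble averages. Precisely, we use that $\mathbb E\{\mathring u(t)^2\}\le\sigma^2<\infty$ for all $t$, that $R$ does not depend on $k$, and that

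$$\Psi^\top\Psi=\frac1N\sum_{k=1}^N\psi(t_k)\psi^\top(t_k)\xrightarrow{p}R. \tag{4}$$

The first two properties are automatic for the ZOH or FOH of a stationary sequence with finite variance. Property (4) is second-order ergodicity, which [6] takes as a consequence of stationarity in the proof of its Theorem 1. It cannot be omitted: an input multiplied by a random gain of 1 or 2, drawn once, would give a mixture of two Gaussian limits.

The formulas of [6] contain $R^{-1}$, so they presuppose that $R$ is non-singular. We state this explicitly and examine it in Lemma 6 and Remark 7.

### 3.1 Asymptotic Cramér-Rao Lower Bound

**Theorem 1 (Lower bound; [6, Theorem 1]).** *For the data (1), under Assumptions 1, 2 and 5, the Fisher information per sample is $R/\lambda$. If $R$ is non-singular, then $P_{CR}=\lambda R^{-1}$.*

*Proof of Theorem 1.* Up to a term that does not involve $\theta$, the log-likelihood is $-\|\boldsymbol\varepsilon(\theta)\|^2/(2\lambda)$. By Lemma 5(a) in the Appendix, $X_N(V_\theta)\to\Psi$ as $\theta\to\theta^*$. Thus (3) shows that the score at $\theta^*$ is $\sqrt N\,\Psi^\top\mathbf e/\lambda$. Since $\mathbf e$ is independent of $\Psi$, the score has second moment $N\,\mathbb E\{\Psi^\top\Psi\}/\lambda=NR/\lambda$. ∎

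### 3.2 Asymptotic Distribution of the SRIVC Estimates

**Theorem 2 (Asymptotic distribution; [6, Theorem 2]).** *For the data (1), let Assumptions 1–6 hold, with stationarity understood as above and $R$ non-singular. If the SRIVC estimator is consistent, then*

$$\sqrt N(\bar\theta^N-\theta^*)\xrightarrow{\text{dist.}}\mathcal N(0,\lambda R^{-1}).$$

*The estimator is therefore asymptotically efficient.*

*Proof of Theorem 2.* Write $\bar\theta=\bar\theta^N$. We work on the event $\bar\theta\in\Theta$, whose probability tends to one, and put $\hat\Psi=X_N(Z_{\bar\theta})$ and $\Phi=X_N(V_{\bar\theta})$.

*Step 1: an exact equation.* The filtered signals are continuous in $\theta$ by Lemma 5(a), so we may let $j\to\infty$ in (2). Since $1/A+(A-1)/A=1$,

$$y_f(t_k,\theta)-\varphi_f^\top(t_k,\theta)\,\theta=y(t_k)-G_\theta\mathring u(t_k),$$

whichever hold is used for the output. The limit of (2) is thus $\hat\Psi^\top\boldsymbol\varepsilon(\bar\theta)=0$. By (3), this reads

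$$\hat\Psi^\top\Phi\;\sqrt N(\bar\theta-\theta^*)=\hat\Psi^\top\mathbf e. \tag{5}$$

*Step 2: passing to the true filters.* Lemma 5(b) gives random variables $W_N$, bounded in mean and hence in probability, such that

$$\|X_N(F)\|+\|X_N(F)^\top\mathbf e\|\le W_N\|F\|_\Gamma \tag{6}$$

holds for all rows $F$ over $\mathcal F$ simultaneously. In particular, $F$ may depend on the data. Take $F=Z_{\bar\theta}-Z_{\theta^*}$ and $F=V_{\bar\theta}-V_{\theta^*}$. By consistency and continuity, both have norm $o_p(1)$, that is, tending to zero in probability. Hence

$$\|\hat\Psi-\Psi\|=o_p(1),\qquad\|\Phi-\Psi\|=o_p(1),\qquad(\hat\Psi-\Psi)^\top\mathbf e=o_p(1).$$

By (4), $\|\Psi\|^2=\operatorname{tr}\Psi^\top\Psi$ is bounded in probability, so $\hat\Psi^\top\Phi=\Psi^\top\Psi+o_p(1)$. Equation (5) becomes

$$\big(R+o_p(1)\big)\sqrt N(\bar\theta-\theta^*)=\Psi^\top\mathbf e+o_p(1). \tag{7}$$

*Step 3: the Gaussian limit.* Given the input, $\Psi^\top\mathbf e$ has exactly the law $\mathcal N(0,\lambda\Psi^\top\Psi)$. For every real vector $c$, (4) and bounded convergence give

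$$\mathbb E\exp(\mathrm i\,c^\top\Psi^\top\mathbf e)=\mathbb E\exp\!\big(-\tfrac\lambda2c^\top\Psi^\top\Psi c\big)\longrightarrow\exp\!\big(-\tfrac\lambda2c^\top Rc\big).$$

By Lévy's continuity theorem, $\Psi^\top\mathbf e$ converges in distribution to $\mathcal N(0,\lambda R)$. Slutsky's theorem applied to (7) gives the limit $\mathcal N(0,\lambda R^{-1})$, whose covariance is $P_{CR}$ by Theorem 1. ∎

**Remark 3.** In [6], the counterpart of (5) has a noisy regressor on the left and the filtered noise $(A^*/\bar A)e$ on the right, where $\bar A$ is the estimated denominator. Both must then be expanded in $\bar\theta$. In (5) no filter acts on the noise, and every filter that depends on $\bar\theta$ is handled by (6). Assumptions 3 and 4 serve only to make $R^{-1}$ and the iteration meaningful.

The same proof yields the covariance obtained in [6] for a mismatched instrument.

**Corollary 4.** *In Theorem 2, let the instrument be generated instead from a ZOH or FOH interpolation $\hat u$ of the input samples, and let the resulting estimator be consistent. Put $\zeta^\top(t_k)=Z_{\theta^*}\hat u(t_k)$. Suppose that $S=\mathbb E\{\zeta\zeta^\top\}$ and $C=\mathbb E\{\zeta\psi^\top\}$ are the limits in probability of the corresponding time averages, and that $C$ is non-singular. Then the limiting law is $\mathcal N(0,\lambda C^{-1}SC^{-\top})$. Its covariance is at least $P_{CR}$, with equality if and only if $\zeta=CR^{-1}\psi$ almost surely.*

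*Proof of Corollary 4.* Equation (5) holds with $\hat\Psi$ formed from $\hat u$, and Lemma 5 applies to $\hat u$ as well. In Step 2 the matrix on the left now tends to $C$, and in Step 3 the right-hand side tends to $\mathcal N(0,\lambda S)$. Finally, with $w=C^{-1}\zeta-R^{-1}\psi$,

$$C^{-1}SC^{-\top}-R^{-1}=\mathbb E\{ww^\top\}\succeq0.\qquad∎$$

## 4 Example

Consider $G^*=b/(ap+1)$ with $a>0$ and $b\neq0$, driven by the ZOH of zero-mean i.i.d. samples of unit variance. The sampled system has pulse response $g_l=b(1-\rho)\rho^{l-1}$ for $l\ge1$, where $\rho=\exp(-T/a)$. By (3), $\psi$ is the gradient of the model output at $\theta^*$, so $R=\sum_l\nabla g_l\nabla g_l^\top$, with gradients taken in $(a,b)$. Summing the series gives

$$R=\tanh\frac T{2a}\begin{bmatrix}2\kappa^2&-\kappa\\-\kappa&1\end{bmatrix},\qquad \lambda R^{-1}=\lambda\coth\frac T{2a}\begin{bmatrix}\kappa^{-2}&\kappa^{-1}\\\kappa^{-1}&2\end{bmatrix},$$

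where $\kappa=bT/(2a^2\sinh(T/a))$. For $a=0.1$, $b=10$, $T=0.01$ and $\lambda=1$,

$$\lambda R^{-1}\approx\begin{bmatrix}8.0334\times10^{-3}&0.4010\\0.4010&40.0333\end{bmatrix}.$$

These are the values that [6, Section 4.1] computes and compares with Monte Carlo simulations.

## 5 Conclusion

The efficiency theorem of [6] has been proved in its original setting: a consistent estimator, white Gaussian noise, a correctly interpolated stationary ergodic input and a non-singular information matrix. The proof rests on the identity (3) and the inequality (6). The same two facts give the Cramér-Rao lower bound and the loss of accuracy caused by a mismatched instrument.

## Appendix

**Lemma 5 (A bound for all filters in $\mathcal F$).**

*(a) Let $v$ be a random signal with $\sup_t\mathbb E|v(t)|<\infty$, such as $\mathring u$ or $\tilde y$. Almost surely, $F\mapsto Fv(t_k)$ is continuous on $\mathcal F$ for every $k$.*

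*(b) Under Assumption 2, there are random variables $W_N\ge0$ with $\sup_N\mathbb E\,W_N<\infty$ such that, almost surely, (6) holds for every row $F$ over $\mathcal F$.*

*Proof of Lemma 5.* Let $\Gamma$ have radius $r$ and lie in $\operatorname{Re}z\le-\alpha<0$. The impulse response of $F\in\mathcal F$ is the measure on $[0,\infty)$ given by

$$h_F(d\tau)=F(\infty)\,\delta_0(d\tau)+f(\tau)\,d\tau,\qquad f(\tau)=\frac1{2\pi\mathrm i}\oint_\Gamma F(z)\exp(z\tau)\,dz.$$

The maximum principle outside $\Gamma$ gives $|F(\infty)|\le\|F\|_\Gamma$, and the integral gives $|f(\tau)|\le r\exp(-\alpha\tau)\|F\|_\Gamma$. Thus

$$|h_F|\le\|F\|_\Gamma\,\nu,\qquad\nu(d\tau)=\delta_0(d\tau)+r\exp(-\alpha\tau)\,d\tau,$$

where $\nu$ has mass $1+r/\alpha$ and does not depend on $F$.

(a) We have $|Fv(t_k)|\le\|F\|_\Gamma\int|v(t_k-\tau)|\,\nu(d\tau)$. The integral has finite mean, so it is almost surely finite.

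(b) Let $U_\tau=N^{-1/2}[\mathring u(t_1-\tau)\ \dots\ \mathring u(t_N-\tau)]^\top$. For scalar $F$ we have $X_N(F)=\int U_\tau\,h_F(d\tau)$, so (6) holds with

$$W_N=\int\big(\|U_\tau\|+|U_\tau^\top\mathbf e|\big)\,\nu(d\tau).$$

Summing over the entries extends (6) to rows. Now $\mathbb E\|U_\tau\|^2\le\sigma^2$. Since the noise is white and independent of the input, $\mathbb E|U_\tau^\top\mathbf e|^2=\lambda\,\mathbb E\|U_\tau\|^2\le\lambda\sigma^2$. Therefore $\mathbb E\,W_N\le\sigma(1+\sqrt\lambda)(1+r/\alpha)$. ∎

The next lemma is not used in the proofs above. It shows when the inverse in the theorems exists, a point for which [6] relies on [5].

**Lemma 6 (Non-singularity of $R$).** *Let Assumptions 1, 2, 3 and 5 hold, with a ZOH or FOH input. If no two zeros of $A^*$ differ by a non-zero integer multiple of $2\pi\mathrm i/T$, then $R$ is positive definite.*

*Proof of Lemma 6.* Suppose that $c^\top Rc=0$. Write

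$$H=Z_{\theta^*}c=\frac{A^*B_c-B^*A_c}{A^{*2}},$$

where $A_c=c_1p^n+\dots+c_np$ and $B_c=c_{n+1}p^m+\dots+c_{n+m+1}$. Then $H\mathring u(t_k)=0$ almost surely for every $k$.

The filter $H$ is proper and of order at most $2n$. Its hold equivalent is therefore $L(q)/D(q)$, where $q$ is the forward shift and $\deg L\le\deg D=2n$. It follows that $L(q)u(t_k)=0$, and Assumption 3 forces $L=0$.

Hence the response of $H$ to a unit step (ZOH) or a unit ramp (FOH), which the hold reproduces exactly, vanishes at every sampling instant. For $t\ge0$ this response is $\sum_s\pi_s(t)\exp(st)$, where the $\pi_s$ are polynomials and $s$ runs over $0$ and the distinct zeros of $A^*$. The numbers $\exp(sT)$ are distinct, so the sequences $k^l\exp(sTk)$ are linearly independent. Every $\pi_s$ is therefore zero, and $H=0$.

Thus $A^*B_c=B^*A_c$. By coprimeness $A^*$ divides $A_c$, and since $\deg A_c\le n$, the quotient is a constant. As $A_c(0)=0$ and $A^*(0)=1$, that constant is zero. So $A_c=B_c=0$ and $c=0$. ∎

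**Remark 7.** The condition on the zeros follows from the sampling assumption in [5, Assumption 7]. Assumptions 1–6 alone do not make $R$ invertible. Take $n=2$, $m=0$, a ZOH input and poles $-1\pm\mathrm i\pi/T$, and put $\mu=-\exp(-T)$. The three entries of $Z_{\theta^*}$ are strictly proper, and their sampled step responses lie in the span of the two sequences $\mu^k-1$ and $k\mu^k$. The entries of $\psi$ are then linearly dependent for every input sequence, and the covariance formula in [6] is undefined.
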